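# The local depth of $n$ directions in $\mathbb R^q$ can have order $n^{q-1}$ modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The local cosine distance depth was introduced to reveal the several centres of multimodal directional data. We ask how many modes (strict local maxima) its sample version can have. For every $q\ge2$ and every neighbourhood size $1\le k<n$, we construct $n$ points on $S^{q-1}$ with at least $c_q\,n\min(k,n-k)^{q-2}$ modes. This is of order $n^{q-1}$ at a fixed locality level in $(0,1)$. On the circle and on $S^2$ it is the largest possible order for every $k$. The largest number of modes that one sample can have at every level of a fixed interval $[\beta_1,\beta_2]\subset(0,1)$, $\beta_1<\beta_2$, has exact order $n^{q-1}$ for odd $q$, and the same order up to a power of $\log n$ for even $q$. Finally, replacing an arbitrarily small fraction of a large sample from any continuous positive density can produce $n^{q-1}$ modes, up to a power of $\log n$.

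## 1 Introduction

Directional observations are points of the unit sphere $S^{q-1}\subset\mathbb R^q$. They describe orientations, cyclic phenomena and, after a square-root transformation, compositions (Mardia and Jupp, 1999). Depth functions order such observations from the centre outwards (Liu and Singh, 1992). One of the simplest is the cosine distance depth of Pandolfo et al. (2018). It is an affine function of the point at which it is evaluated, so it has at most one strict local maximum, however many clusters the data contain.

Building on Paindaveine and Van Bever (2013), Gismondi et al. (2026) proposed the local cosine distance depth (LCDD). At locality level $\beta$, it averages the cosine distances to the $k=\lfloor\beta(n-1)\rfloor$ nearest observations. They proved that it is uniformly consistent, and showed on a trimodal example that its local maxima can recover the clusters. This raises the question of how many local maxima localization can create.

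Up to an affine transformation, the LCDD is the squared distance to a measure of Chazal et al. (2011), restricted to the sphere. It is thus also the least trimmed squares criterion for location. Its modes are fixed points of the concentration step of Rousseeuw and Van Driessen (2006). The criterion is smooth on each cell of the order-$k$ Voronoi diagram (Guibas et al., 2013), so the number of cells bounds the number of modes.

Lower bounds on the number of cells, or on the size of approximations (Mérigot, 2013), do not give lower bounds on the number of modes. A cell contains a mode only if it contains the mean direction of its own $k$ points. Local minima have been counted for related criteria that depend on a single order statistic: levels of arrangements (Clarkson, 1993), least median of squares (Krivulin, 2012), and the $k$-th neighbour distance of a Poisson sample (Reani and Bobrowski, 2024). For the average of the $k$ smallest distances, we know of no earlier lower bound of the order obtained here when $q\ge3$.

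We prove three results.

* For every $q$, $n$ and $k<n$, some sample has at least $c_q\,n\min(k,n-k)^{q-2}$ modes. This order is optimal for $q=2,3$. In particular, on $S^2$ a fixed fraction of all order-$k$ Voronoi cells can contain a mode (Theorem 1).
* For odd $q$, one sample can have order $n^{q-1}$ modes at every level in $[\beta_1,\beta_2]$, where $0<\beta_1<\beta_2<1$, and no larger order is possible. For even $q$ the same holds up to a power of $\log n$ (Theorem 2).
* Up to a power of $\log n$, this many modes can be created by replacing a small fraction of a large sample from any continuous positive density (Theorem 3).

The main idea is to find a measure, carried by finitely many lines, whose trimmed squares criterion is constant on an open set. Such a measure can be discretized with an error of only $O(n^{-2})$ in the averaged criterion. An error this small forces a mode in every ball of radius $C/n$.

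Section 2 characterizes the modes and gives upper bounds. Section 3 shows that a nearly constant depth has many modes. Sections 4 and 5 contain the constructions, and Section 6 concludes.

## 2 The sample local depth and its modes

Throughout, $d=q-1$. A *sample* is a set $X$ of $n$ distinct points of $S^{q-1}$, and $1\le k\le n-1$. The centroid of a finite set $S$ is denoted by $\bar S$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $k$.

**Definition 1 (Sample LCDD).** Let $r_{(1)}(x)\le\dots\le r_{(n)}(x)$ be the ordered cosine distances $1-\langle x,y\rangle$, $y\in X$. For $x\in S^{q-1}$, put
$$
D_k(x,X)=2-\frac1k\sum_{j=1}^k r_{(j)}(x)=1+\max_{S\subset X,\ |S|=k}\langle x,\bar S\rangle .
$$
A *mode* is a strict local maximum of $D_k(\cdot,X)$. The number of modes is $N_k(X)$.

With $k=\lfloor\beta(n-1)\rfloor$, this is the function $\mathrm{LCDD}^{(\beta)}(x,F_n)$ of Gismondi et al. (2026, Lemma 1). Their leave-one-out version differs from it only at the sample points.

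**Definition 2 (Centred set).** A nonempty subset $S$ of a finite set $Y$ in a Euclidean space is *centred* if $\|\bar S-y\|<\|\bar S-y'\|$ for all $y\in S$ and $y'\in Y\setminus S$.

This property is invariant under similarities and survives small perturbations of $Y$. For a sample $X$ on the sphere, it reads
$$
\min_{y\in S}\langle\bar S,y\rangle>\max_{y'\in X\setminus S}\langle\bar S,y'\rangle. \tag{1}
$$

**Proposition 1.** *The map $S\mapsto\bar S/\|\bar S\|$ is a bijection from the centred $k$-subsets of a sample onto its modes.*

*Proof.* If (1) holds, then $\bar S\ne0$. Near $\bar S/\|\bar S\|$, the set $S$ is the only maximizer in Definition 1, so $D_k=1+\langle\cdot,\bar S\rangle$ there. This point is therefore a mode, and it determines $S$.

Conversely, let $x$ be a mode and let $S$ be any maximizer at $x$. Then $x$ is a strict local maximum of $\langle\cdot,\bar S\rangle$ on the sphere. Hence $\bar S=(D_k(x,X)-1)x$, with a positive coefficient, and all maximizers have the same centroid. A tie between $y\in S$ and $y'\notin S$ would give, by exchange, a maximizer with a different centroid. So (1) holds. ∎

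**Proposition 2 (Upper bounds).** *Every sample satisfies:*

1. *$N_k(X)\le n$ if $q=2$, with equality for the regular $n$-gon and every $k$;*
2. *$N_k(X)\le2k(n-k)-n+2$ if $q=3$;*
3. *$\sum_{k=1}^{n-1}N_k(X)\le2\sum_{j=0}^q\binom{n-1}{j}$ for every $q$.*

*Proof.* By (1), a centred set is cut off from $X$ by a hyperplane. On the circle it consists of $k$ consecutive points, and for the regular polygon all $n$ such sets satisfy (1).

For $q=3$, a small perturbation puts $X$ in general position and keeps its centred sets. The order-$k$ Voronoi diagram on $S^2$ then has exactly $2k(n-k)-n+2$ cells (Claverol et al., 2022, extending Lee, 1982). Distinct centred sets give distinct cells.

The last bound is the bound of Cover (1965) on the number of subsets of $n$ points of $\mathbb R^q$ that can be cut off by affine hyperplanes. ∎

These bounds ignore the position of the centroid. We shall see that little is lost by doing so.

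## 3 Modes of a nearly constant depth

For a finite set $Y$ with more than $k$ points in a Euclidean space, put
$$
G_k(z)=\min_{S\subset Y,\ |S|=k}\ \sum_{y\in S}\|z-y\|^2 .
$$
Call $(y,y')$ a *split pair at $z$* if some minimizing set contains $y$ but not $y'$. The next lemma combines a penalization in the spirit of Ekeland (1974) with the exchange inequality familiar from Hartigan's method for $k$-means (Telgarsky and Vattani, 2010).

**Lemma 1.** *Let $\omega,\delta>0$ and*
$$
r\ge\max\big\{2\operatorname{diam}(Y)/k,\ 2\sqrt{\omega/k},\ 9\omega/\delta\big\}.
$$
*Suppose that for every $z$ in the closed ball $B(z_0,r)$:*

*(i) $G_k(z)\ge G_k(z_0)-\omega$;*

*(ii) every split pair at $z$ with $\|y-y'\|<\delta$ satisfies $\|z-y'\|^2-\|z-y\|^2\ge\delta\|y-y'\|/k$.*

*Then $Y$ has a centred $k$-subset whose centroid lies in $B(z_0,r)$.*

*Proof.* Put $\lambda=4\omega/r^2\le k$, and let $z$ minimize $G_k+\lambda\|\cdot-z_0\|^2$ over the ball. By (i), $\|z-z_0\|\le r/2$. Let $S$ be a minimizing set at $z$. Then $z$ is also an interior minimizer of
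$$
Q(\zeta)=\sum_{y\in S}\|\zeta-y\|^2+\lambda\|\zeta-z_0\|^2 .
$$
Hence $k(z-\bar S)+\lambda(z-z_0)=0$, and
$$
\|z-\bar S\|\le\frac{\lambda r}{2k}=\frac{2\omega}{kr}\le\min\Big\{\frac r2,\frac{2\delta}{9k}\Big\}. \tag{2}
$$
In particular, $\bar S\in B(z_0,r)$.

Fix $y\in S$ and $y'\in Y\setminus S$. The function $g(\zeta)=\|\zeta-y'\|^2-\|\zeta-y\|^2$ is affine, with gradient $2(y-y')$. Exchanging $y$ for $y'$ turns $Q$ into $Q+g$. The point $z'=z+(y'-y)/(k+\lambda)$ lies in the ball, so the minimality of $z$ gives
$$
Q(z)\le Q(z')+g(z')=Q(z)+g(z)-\frac{\|y-y'\|^2}{k+\lambda}.
$$
Thus $g(z)\ge\|y-y'\|^2/(2k)$. We use this inequality when $\|y-y'\|\ge\delta$, and (ii) otherwise. In both cases $g(z)\ge\delta\|y-y'\|/(2k)$. By (2),
$$
g(\bar S)\ge\Big(\frac12-\frac49\Big)\frac{\delta\|y-y'\|}{k}>0 .
$$
So $S$ is centred. ∎

To obtain order $k^d$ centred sets in $\mathbb R^d$, we therefore want the sum $G_k$ to be constant up to $O(1/k)$ on a fixed ball.

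## 4 Samples carried by lines

We work in $\mathbb R^d$, $d\ge2$, and pass to the sphere at the end of the section.

### 4.1 Population version

For a measure $\nu$ on $\mathbb R^d$, put
$$
\Phi_\nu(z,\rho)=\int(\rho-\|z-y\|^2)_+\,d\nu(y).
$$
When $\nu$ gives no mass to spheres, $\partial_\rho\Phi_\nu(z,\rho)$ is the mass of $B(z,\sqrt\rho)$. We define a measure $\nu_d$ on finitely many lines, according to the parity of $d$.

**Even $d$.** By Carathéodory's theorem, some finitely supported probability measure $\tau$ on $S^{d-1}$ integrates all polynomials of degree at most $d+2$ as the uniform distribution does. Let $\nu_d$ be the image of $\tau(de)\otimes\frac d2|t|^{d-1}dt$ under the map $(e,t)\mapsto te$, $t\in\mathbb R$.

**Odd $d$.** Put $\ell^2=(d-2)/2$. Let $\pi$ be uniform on the points $\pm\ell e_j$, where $e_1,\dots,e_{d-2}$ is the standard basis of $\mathbb R^{d-2}$. Let $\nu_d=\nu_2\otimes\pi$, and write $z=(z',z'')\in\mathbb R^2\times\mathbb R^{d-2}$.

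**Lemma 2.** *If $d$ is even and $\rho>\|z\|^2$, then*
$$
\Phi_{\nu_d}(z,\rho)=\frac{2}{d+2}\,\rho^{d/2+1}.
$$
*If $d$ is odd and $\rho>\|z'\|^2+\|z''-b\|^2$ for all $b$ in the support of $\pi$, then*
$$
\Phi_{\nu_d}(z,\rho)=\tfrac12\big(\rho-\ell^2-\|z''\|^2\big)^2+\|z''\|^2 .
$$

*Proof.* **Case 1: $d$ even.** Put $s=\langle z,e\rangle$ and $w=\rho-\|z\|^2>0$. On the line $\mathbb Re$, the integrand is $(w+2st-t^2)_+$. The roots $t_-<0<t_+$ satisfy $t_++t_-=2s$ and $t_+t_-=-w$. Let
$$
P(t)=\frac d2\int_0^t(w+2sv-v^2)\,v^{d-1}dv .
$$
Since $d-1$ is odd, the integral along the line equals $P(t_+)+P(t_-)$. This expression is symmetric in the roots, so it is a polynomial in $s$ and $w$. Its degree in $s$ is at most $d+2$.

We may therefore replace $\tau$ by the uniform distribution. This replaces $\nu_d$ by a multiple of Lebesgue measure, for which $\Phi$ does not depend on $z$. Evaluating at $z=0$ gives the formula.

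**Case 2: $d$ odd.** Put $m=\rho-\ell^2-\|z''\|^2$. By Case 1 in dimension two,
$$
\Phi_{\nu_d}(z,\rho)=\frac12\int\big(\rho-\|z''-b\|^2\big)^2d\pi(b)=\frac12\int\big(m+2\langle z'',b\rangle\big)^2d\pi(b).
$$
The measure $\pi$ has mean zero and covariance $I/2$, so this equals $m^2/2+\|z''\|^2$. ∎

For $d=2$, the symmetry in the two roots is the classical observation behind the pizza theorem (see Mabry and Deiermann, 2009).

Now let $u>0$ if $d$ is even, and $u=1$ if $d$ is odd. Put
$$
\rho(z)=u^{2/d}\quad(d\text{ even}),\qquad \rho(z)=1+\ell^2+\|z''\|^2\quad(d\text{ odd}).
$$
For $z$ near the origin, Lemma 2 shows that
$$
\nu_d\big(B(z,\sqrt{\rho(z)})\big)=u,\qquad u\rho(z)-\Phi_{\nu_d}(z,\rho(z))\ \text{ does not depend on } z. \tag{3}
$$
The second quantity is the population counterpart of $G_k$.

### 4.2 Sample version

**Proposition 3.** *Let $d\ge2$, $\gamma>1$ and $0<u_0\le1$, with $u_0=1$ if $d$ is odd. There is $c>0$ such that, for every sufficiently large $K$, some set $Y\subset\mathbb R^d$ of at most $\gamma K$ points has at least $cK^d$ centred $k$-subsets for every integer $k\in[u_0K,K]$.*

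*Proof.* Write $\nu=\nu_d$ and $u=k/K$. All estimates are uniform in $u\in[u_0,1]$.

**Step 1: The point set.** The support of $\nu$ is a union of $L$ half-lines, parametrized by arc length $t\ge0$ and disjoint for $t>0$. Each carries a positive multiple of $t^{d-1}dt$ ($d$ even) or of $t\,dt$ ($d$ odd). Choose $T>1$ with $\nu\{t\le T\}=\gamma$.

Starting at $t=0$, cut each half-line into consecutive segments of $K\nu$-mass one. Let $Y$ consist of the $\nu$-centroids of the segments contained in $\{t\le T\}$. Then $\gamma K-L\le|Y|\le\gamma K$.

Put $t_0=u_0^{1/d}/2$ and $\psi(y)=\rho(z)-\|z-y\|^2$. On each half-line, $\psi$ equals $u^{2/d}-t^2$ plus an affine function of $t$ with coefficients $O(\|z\|)$. So we can fix $\eta>0$ such that, whenever $\|z\|\le\eta$, (3) holds and on every half-line
$$
\psi\ge c\ \text{ for }t\le t_0,\qquad \frac{d\psi}{dt}\le-c\ \text{ for }t\ge t_0,\qquad \psi\le-c\ \text{ at }t=T. \tag{4}
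$$
For large $K$, every segment not contained in $\{t\le t_0\}$ has length $O(1/K)$.

**Step 2: $G_k$ is nearly constant.** Fix $\|z\|\le\eta$. The ball $\{\psi>0\}$ has $K\nu$-mass $k$ and meets each half-line in an initial interval. It therefore contains between $k-L$ and $k+L$ points of $Y$.

Each half-line supplies $L+1$ points with $|\psi|=O(1/K)$ on either side of the boundary. Hence $\psi=O(1/K)$ at the $k$-th nearest neighbour of $z$. Moreover, a set of $k$ nearest neighbours differs from $Y\cap\{\psi>0\}$ in at most $L$ points, all with $|\psi|=O(1/K)$. It follows that
$$
G_k(z)=k\rho(z)-\sum_{y\in Y}\psi(y)_++O(1/K). \tag{5}
$$

We compare this sum with $K\Phi_\nu(z,\rho(z))$ one segment at a time.

* A segment outside the ball contributes to neither.
* At most $L$ segments cross the boundary. Each contributes $O(1/K)$ to both.
* For a segment inside the ball, the value of $\psi$ at its centroid exceeds the mean of $\psi$ over it by the variance of the segment.

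The segments contained in $\{t\le t_0\}$ are inside the ball for every $z$ considered, so their total variance $V$ does not depend on $z$. The other $O(K)$ segments each have variance $O(K^{-2})$. Thus
$$
G_k(z)=K\big[u\rho(z)-\Phi_\nu(z,\rho(z))\big]-V+O(1/K).
$$
By (3), the oscillation of $G_k$ on $B(0,\eta)$ is at most $\omega=C/K$.

**Step 3: Counting.** Let $(y,y')$ be a split pair at $z\in B(0,\eta)$ with $\|y-y'\|<\delta$. The value of $\psi$ at the $k$-th neighbour lies between $\psi(y')$ and $\psi(y)$. Both are therefore $O(\delta+1/K)$.

If $\delta$ is a small constant and $K$ is large, (4) shows that both points have $t>t_0$. In that region distinct half-lines are a fixed distance apart, so $y$ and $y'$ lie on the same one. By (4) again,
$$
\|z-y'\|^2-\|z-y\|^2=\psi(y)-\psi(y')\ge c\|y-y'\|.
$$

Lemma 1 now applies, with $r=C/K$, at every $z_0\in B(0,\eta/2)$. So the balls of radius $r$ about the centroids of the centred $k$-subsets cover $B(0,\eta/2)$. There are at least $(\eta/2r)^d\ge cK^d$ of them. ∎

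The centroid of a centred set is a strict local minimum of $G_k$. Proposition 3 therefore also gives order $k^d$ strict local minima for the empirical distance to a measure in $\mathbb R^d$.

To move a finite set $Y\subset\mathbb R^d$ to the sphere, we *plant* it at a point $p\in S^{q-1}$. This means identifying $p^\perp$ with $\mathbb R^d$ and applying the map
$$
y\mapsto\varepsilon y+\sqrt{1-\varepsilon^2\|y\|^2}\;p .
$$
Up to a similarity, the image converges to $Y$ as $\varepsilon\to0$. Suppose that we plant finitely many sets at distinct points and complete the sample with other fixed points. Then, for small $\varepsilon$, every centred subset of each planted set is centred in the whole sample.

**Theorem 1 (One locality level).** *For every $q\ge2$ there is $c_q>0$ such that, for all $1\le k\le n-1$, some sample of size $n$ on $S^{q-1}$ satisfies*
$$
N_k(X)\ge c_q\,n\min(k,n-k)^{q-2}.
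$$
*In particular, on $S^2$,*
$$
c_3\,k(n-k)\le\max_XN_k(X)\le2k(n-k)-n+2 .
$$

*Proof.* The case $q=2$ and the upper bound are in Proposition 2. Let $q\ge3$.

For every $j\ge1$ there is a set $Y_j\subset\mathbb R^d$ with at most $4j/3$ points and at least $cj^d$ centred $j$-subsets. For large $j$, this is Proposition 3 with $K=j$ and $\gamma=4/3$. For bounded $j$, take any $j$ points, since the whole set is centred.

**Case 1: $k\le3n/4$.** Plant $\lfloor3n/(4k)\rfloor\ge3n/(8k)$ copies of $Y_k$ and complete the sample to size $n$. By Proposition 1, it has at least $cnk^{d-1}$ modes.

**Case 2: $k>3n/4$.** Put $j=n-k<n/4$. Plant $\lfloor n/(4j)\rfloor$ copies of $Y_j$, together with their antipodal images. This uses at most $2n/3$ points. Since $n\ge5$, at least two points remain. Place them equally spaced on a great circle that avoids the planting sites.

The sample has at least $cnj^{d-1}$ centred $j$-subsets, and its points sum to zero. Hence $\overline{X\setminus S}=-(j/k)\bar S$ for every $j$-subset $S$. By (1), the complement of a centred $j$-subset is a centred $k$-subset. Proposition 1 completes the proof. ∎

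At a fixed level $\beta\in(0,1)$, the sample LCDD can thus have order $n^{q-1}$ modes. Already on $S^2$, this is quadratic in the number of observations.

## 5 Samples carried by meridians

The samples of Section 4 are concentrated in very small caps. We now work directly on the sphere, at the cost of a logarithmic factor. Let $\sigma$ be the uniform distribution on $S^{q-1}$, and let $C(p,\theta)$ be the closed cap with centre $p$ and angular radius $\theta$. Note that $\int_{C(p,\theta)}y\,d\sigma=a_d\sin^d(\theta)\,p$ for a constant $a_d>0$. Put
$$
L_n=(\log n)^{(q-1)(2q-3)}.
$$

We use the following theorem of Bondarenko et al. (2015). For every $J\ge1$ there is a set $E\subset S^{d-1}$ of at most $CJ^{d-1}$ points, at mutual distances at least $c/J$, such that every polynomial of degree at most $J$ has the same average over $E$ as over $S^{d-1}$. The constants depend only on $d$. For $d=2$ one can take a regular polygon, and for $d=1$ one can take $E=S^0$.

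**Proposition 4.** *Fix $q\ge2$ and $\kappa>0$, and let $n$ be sufficiently large. Let $\kappa\le\theta<\theta'\le\pi-\kappa$, and let $S\subset C(p,\theta)$ be a finite set with*
$$
\sum_{y\in S}y=\Lambda\int_{C(p,\theta)}y\,d\sigma,\qquad \kappa n\le\Lambda\le n/\kappa. \tag{6}
$$
*Put $A=C(p,\theta')\setminus C(p,\theta)$ and $m=\Lambda\sigma(A)$, and suppose that $|S|+m\le n$. Then there is a set $W\subset A$ of at most $m$ points such that every sample $X$ of size $n$ with $X\cap C(p,\theta')=S\cup W$ satisfies*
$$
N_k(X)\ge c\,n^{q-1}/L_n\qquad\text{whenever}\quad |S|+\kappa n\le k\le|S|+m-\kappa n .
$$
*Here $c>0$ depends only on $q$ and $\kappa$.*

*Proof.* **Step 1: A measure with constant depth.** Let $\mu=\sum_{y\in S}\delta_y+\Lambda\sigma|_A$, and define $\varphi$ by $\mu(C(p,\varphi))=k$. Then $\theta+c\le\varphi\le\theta'-c$.

Let $\eta>0$ be a small constant. For $x\in C(p,\eta)$, put $\psi(y)=\langle x,y\rangle-\cos\varphi$. Then $\psi\ge c$ on $C(p,\theta)$, and $\psi\le-c$ outside $C(p,\theta')$. Since $C(x,\varphi)$ and $C(p,\varphi)$ have the same $\sigma$-mass, they have the same $\mu$-mass. By (6), $\mu$ and $\Lambda\sigma$ have the same first moment on $C(x,\varphi)$. Hence
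$$
\mu\{\psi>0\}=k,\qquad k\cos\varphi+\int\psi_+\,d\mu=\Lambda a_d\sin^d\varphi=:H. \tag{7}
$$
The number $H\ge cn$ does not depend on $x$.

**Step 2: Passing to meridians.** Write the points of $A$ as $y=p\cos s+e\sin s$, where $\theta<s\le\theta'$ and $e$ is a unit vector in $p^\perp$. Under $\sigma$, the direction $e$ is uniform and independent of $s$, whose density is proportional to $\sin^{d-1}s$. Take $E$ as above with $J=\lceil2\log n\rceil$, and put $M=|E|$. Let $\mu'$ be obtained from $\mu$ by making $e$ uniform on $E$ in the band $A$.

Put $x_0=\langle x,p\rangle$ and $v=\langle x,e\rangle$, so that $|v|\le\eta$. Along the meridian with direction $e$,
$$
\psi=x_0\cos s+v\sin s-\cos\varphi .
$$
For small $\eta$, this has derivative at most $-c$ on $[\theta,\theta']$ and exactly one zero $s(v)$ there. At $(x_0,v)=(1,0)$ the zero is $\varphi$, and it is simple.

By the implicit function theorem and compactness, $s(v)$ extends to a bounded holomorphic function on a complex disc $|v|\le v_0$. The radius and the bound are uniform in $\varphi$ and in $x_0$ near $1$. The same is then true of
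$$
I_i(v)=\int_\theta^{s(v)}(x_0\cos s+v\sin s-\cos\varphi)^i\sin^{d-1}s\,ds,\qquad i=0,1 .
$$
Take $\eta\le v_0/3$. For $|v|\le\eta$, each $I_i$ is within $O(3^{-J})=O(n^{-2})$ of its Taylor polynomial of degree $J$. That polynomial has the same average over $E$ as over all directions. Since $\Lambda=O(n)$, both identities in (7) hold for $\mu'$ up to $O(1/n)$.

**Step 3: Passing to points.** Starting at $s=\theta$, cut each meridian into arcs of $\mu'$-mass one, and discard the last incomplete arc. The arcs have length $O(M/n)$. Let $W$ consist of their normalized centroids. Each point of $W$ lies on its arc, within $O(M^2/n^2)$ of the centroid. The set $W$ does not depend on $k$ or $x$.

The arcs inside $\{\psi>0\}$ number $O(n)$, and each causes an error $O(M^2/n^2)$ in the integral of $\psi_+$. At most $M$ arcs cross the boundary, and each causes an error $O(M/n)$. Therefore
$$
\sum_{y\in X}\psi(y)_+=\int\psi_+\,d\mu'+O(M^2/n).
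$$
The number of sample points with $\psi>0$ differs from $k$ by at most $M+1$. Every meridian supplies three points with $|\psi|=O(M/n)$ on either side of the boundary. As in (5), it follows that $\psi=O(M/n)$ at the $k$-th neighbour of $x$, and that
$$
h(x):=k\big(D_k(x,X)-1\big)=H+O(M^2/n),\qquad x\in C(p,\eta). \tag{8}
$$

**Step 4: Counting.** We apply Lemma 1 to $X\subset\mathbb R^q$. For $z\ne0$ and $x=z/\|z\|$,
$$
G_k(z)=k+k\|z\|^2-2\|z\|h(x)\ge k-h(x)^2/k,
$$
with equality if $\|z\|=h(x)/k$. Take any $x_1\in C(p,\eta/2)$ and put $z_0=h(x_1)x_1/k$, so that $\|z_0\|\ge c$. By (8) and the bound $|h|\le k$, condition (i) holds with $\omega=CM^2/n$ on a ball of fixed radius about $z_0$.

Let $\delta$ be a small multiple of $1/J$. Both points of a split pair with $\|y-y'\|<\delta$ satisfy $|\psi|=O(\delta+M/n)$, so both belong to $W$. By the separation of $E$, they lie on the same meridian. Hence
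$$
\|z-y'\|^2-\|z-y\|^2=2\|z\|\big(\psi(y)-\psi(y')\big)\ge c\|y-y'\|,
$$
which gives (ii).

Lemma 1 applies with $r=CM^2J/n=O\big((\log n)^{2d-1}/n\big)$. By Proposition 1, every $x_1\in C(p,\eta/2)$ is within $O(r)$ of a mode. So there are at least $cr^{-d}\ge cn^d/L_n$ modes. ∎

### 5.1 All locality levels at once

In practice, several locality levels are examined on the same data. The next theorem shows that one sample can have many modes at all of them.

**Theorem 2 (An interval of levels).** *Let $q\ge2$ and $0<\beta_1<\beta_2<1$. There are $c,C>0$ such that, for all sufficiently large $n$,*
$$
\frac{c\,n^{q-1}}{L_n}\ \le\ \max_{|X|=n}\ \min_{\beta_1n\le k\le\beta_2n}N_k(X)\ \le\ C\,n^{q-1}.
$$
*If $q$ is odd or $q=2$, the factor $L_n$ can be omitted.*

*Proof.* The range contains at least $cn$ values of $k$, so the upper bound follows from part 3 of Proposition 2.

For $q=2$, use the regular polygon. For odd $q$, the dimension $d$ is even. Apply Proposition 3 with $K=\beta_2n$, $u_0=\beta_1/\beta_2$ and $\gamma=1/\beta_2$. Then plant the resulting set and complete the sample to size $n$.

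For general $q$, choose caps $C(p,\theta)\subset C(p,\theta')$ of $\sigma$-mass $\beta_1/2$ and $(1+\beta_2)/2$. Let $S$ consist of $\beta_1n/2+O(1)$ points of $C(p,\theta)$ that are asymptotically uniform on this cap and invariant under the reflection $y\mapsto2\langle p,y\rangle p-y$. Their sum is a multiple of $p$, so (6) holds with $\Lambda/n\to1$. Also $(|S|+m)/n\to(1+\beta_2)/2$. Proposition 4, with $\kappa$ small, covers the required range of $k$. ∎

### 5.2 Small contaminations

**Theorem 3 (Contamination).** *Let $q\ge2$, let $F$ have a continuous positive density on $S^{q-1}$, and let $\beta\in(0,1)$ and $\varepsilon>0$. There are $\alpha,c>0$ with the following property. Suppose that the empirical distributions of samples $X_n$ of size $n$ converge weakly to $F$. Then, for all sufficiently large $n$, one can replace at most $\varepsilon n$ points of $X_n$ to obtain a sample $X_n'$ with*
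$$
N_k(X_n')\ge c\,n^{q-1}/L_n\qquad\text{whenever }|k-\beta n|\le\alpha n .
$$

*Proof.* Since $F$ has a density, the empirical distributions converge uniformly over caps (Ranga Rao, 1962). Let $\alpha<\min\{\beta,1-\beta\}/4$, and put $k_0=\lfloor(\beta-2\alpha)n\rfloor$. Choose a $k_0$-subset $S$ of $X_n$ for which $\|\bar S\|$ is largest.

**Step 1: Verifying (6).** Fix a unit vector $x$, and let $S^\pm$ consist of $k_0$ sample points nearest to $\pm x$. Then $\langle x,\bar S^+-\bar S^-\rangle$ converges to the difference between the means of the upper and lower tails of $\langle x,\cdot\rangle$ of $F$-mass $\beta-2\alpha$. This difference is at least its value at mass $\beta$, which is positive. So, for large $n$, $\|\bar S\|$ is bounded below by a positive constant that does not depend on $\alpha$.

Put $p=\bar S/\|\bar S\|$. The set $S$ consists of $k_0$ sample points nearest to $p$, since otherwise an exchange would increase $\|\bar S\|$. Let $C(p,\theta)$ be the smallest cap about $p$ that contains $S$. Its $F$-mass tends to $\beta-2\alpha\in[\beta/2,\beta]$. Consequently there is $\kappa_0>0$, independent of $\alpha$, such that for large $n$ we have $2\kappa_0\le\theta\le\pi-2\kappa_0$, and (6) holds with $\kappa_0n\le\Lambda\le n/\kappa_0$.

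**Step 2: Replacing points.** Choose $\theta'$ so that $m=4\alpha n$. For small $\alpha$ this is possible with $\theta'-\theta\le C\alpha\le\kappa_0$. Then $C(p,\theta')$ contains at most $C\alpha n+o(n)$ points of $X_n\setminus S$, where $C$ does not depend on $\alpha$.

Remove these points, and insert the set $W$ given by Proposition 4 with $\kappa=\min\{\kappa_0,\alpha/2\}$. Since $|S|+m<n$, the size $n$ can be restored by deleting or adding points outside $C(p,\theta')$. In all, at most $C\alpha n+o(n)$ points are replaced, which is less than $\varepsilon n$ if $\alpha$ is small. The range of $k$ in Proposition 4 contains $[(\beta-\alpha)n,(\beta+\alpha)n]$ for large $n$. ∎

The hypothesis holds almost surely for independent observations from $F$, for example from a single von Mises–Fisher distribution. By the upper bound in Theorem 2, the conclusion is optimal up to the factor $L_n$ in every dimension.

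**Corollary 1.** *Let $F$ and $\beta$ be as in Theorem 3, and let $k=\lfloor\beta(n-1)\rfloor$. There are samples $X_n'$ such that $D_k(\cdot,X_n')$ converges uniformly to the population depth $\mathrm{LCDD}^{(\beta)}(\cdot,F)$, while $N_k(X_n')\ge n^{q-1-o(1)}$.*

*Proof.* For independent observations, uniform convergence holds almost surely by Gismondi et al. (2026, Lemma 1). Replacing $\varepsilon n$ points changes $D_k$ by at most $2\varepsilon n/k$ everywhere. Apply Theorem 3 with $\varepsilon$ tending to zero sufficiently slowly. ∎

## 6 Conclusion

Localization can raise the number of modes of the cosine distance depth from one to order $n^{q-1}$. For a single level, this order is optimal on the circle and on $S^2$. For an interval of levels, it is optimal for odd $q$, and optimal up to a power of $\log n$ for even $q$. By Corollary 1, nearly as many modes are compatible with uniform convergence to the population depth.

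These are worst-case results, and we make no claim about uncontaminated random samples. The modes we construct also have nearly equal depth, as (8) shows. They matter for counting clusters and for local search, and they do not by themselves affect the risk of a depth-based classifier.

Two questions remain open. The first is whether $L_n$ can be removed from Theorem 2 for even $q\ge4$. The second is whether $N_k(X)=O(n^{q-1})$ holds at each single level when $q\ge4$; Proposition 2 gives this only on average over $k$.

## References

Bondarenko, A., Radchenko, D. and Viazovska, M. (2015). Well-separated spherical designs. *Constructive Approximation* 41, 93–112.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Foundations of Computational Mathematics* 11, 733–751.

Clarkson, K. L. (1993). A bound on local minima of arrangements that implies the upper bound theorem. *Discrete & Computational Geometry* 10, 427–433.

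Claverol, M., de las Heras Parrilla, A. and Huemer, C. (2022). Voronoi diagrams of arbitrary order on the sphere. arXiv preprint.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14, 326–334.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 324–353.

Gismondi, G., Rivieccio, R. and Pandolfo, G. (2026). Local depth-based classification of directional data. arXiv:2602.19648.

Guibas, L., Morozov, D. and Mérigot, Q. (2013). Witnessed $k$-distance. *Discrete & Computational Geometry* 49, 22–45.

Krivulin, N. (2012). An analysis of the least median of squares regression problem. arXiv:1210.4963.

Lee, D. T. (1982). On $k$-nearest neighbor Voronoi diagrams in the plane. *IEEE Transactions on Computers* C-31, 478–487.

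Liu, R. Y. and Singh, K. (1992). Ordering directional data: concepts of data depth on circles and spheres. *Annals of Statistics* 20, 1468–1484.

Mabry, R. and Deiermann, P. (2009). Of cheese and crust: a proof of the pizza conjecture and other tasty results. *American Mathematical Monthly* 116, 423–438.

Mardia, K. V. and Jupp, P. E. (1999). *Directional Statistics*. Wiley.

Mérigot, Q. (2013). Lower bounds for $k$-distance approximation. arXiv:1303.5388.

Paindaveine, D. and Van Bever, G. (2013). From depth to local depth: a focus on centrality. *Journal of the American Statistical Association* 108, 1105–1119.

Pandolfo, G., Paindaveine, D. and Porzio, G. C. (2018). Distance-based depths for directional data. *Canadian Journal of Statistics* 46, 593–609.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* 33, 659–680.

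Reani, Y. and Bobrowski, O. (2024). Morse theory for the $k$-NN distance function. arXiv:2403.12792.

Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery* 12, 29–45.

Telgarsky, M. and Vattani, A. (2010). Hartigan's method: $k$-means clustering without Voronoi. *Proceedings of AISTATS*, 820–827.
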